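# Exact Tail Bounds on the Noise-Free Multi-Armed Bandit Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the noise-free bandit game, an adversary assigns $\{0,1\}$-losses to $K$ arms for $T$ rounds and must leave $\alpha$ arms lossless. For every $j$, we determine exactly the largest probability of at most $j$ mistakes that a player can guarantee. We do this for every reaction time of the adversary, from fully adaptive to oblivious. For each reaction time, one player that knows none of $T$, $\alpha$ and $j$ attains all these probabilities simultaneously.

*Keywords:* online learning, bandit problem, mistake bound, minimax quantile, adaptive adversary

## 1. Introduction

In the *noise-free multi-armed bandit game* of Nakamura, Helmbold and Warmuth [1], an adversary gives each of $K$ arms a loss of 0 or 1 in each of $T$ rounds. The player pulls one arm per round and sees only the loss of that arm. A pull with loss 1 is a *mistake*, and a pull with loss 0 is a *success*. At least $\alpha\ge1$ arms must stay lossless to the end. A player that abandons every arm on which it has failed therefore makes at most $n=K-\alpha$ mistakes.

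It is shown in [1] that the minimax expected number of mistakes is $n/(\alpha+1)$ against an oblivious adversary when $T\ge n$. Against an adaptive adversary it is $n-\Theta(1/T)$ for fixed $K$, and it is computed exactly for $n=1$. Remark 3 of [1] also gives a lower bound on the probability that the authors' player makes at most $j$ mistakes. In related work, Filmus et al. [2] compare oblivious and adaptive adversaries in realizable multiclass classification with bandit feedback. High-probability regret in the noisy bandit problem is known up to logarithmic factors [3, 4], and minimax quantiles are studied for statistical estimation in [5].

Over a long horizon, an adaptive adversary pushes the expectation almost to the trivial bound $n$. What randomization gives the player is a chance of escaping with fewer mistakes. This suggests a question that, as far as we know, has not been asked:

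> What is the best probability of at most $j$ mistakes that the player can guarantee, and must the player decide in advance which $j$ to aim for?

A conflict between different targets would be natural. To make very few mistakes, the player has to leave many arms before the adversary spoils them, yet each departure risks a mistake on another arm. In the noisy problem, the best high-probability bounds do require tuning to the confidence level [4].

We show that there is no conflict in the noise-free game. We also let the adversary have any *reaction time* $d$, so that $d=1$ is the adaptive adversary and $d\ge T$ is the oblivious one. For $0\le j<\min\{n,T\}$, the best guaranteed probability of at most $j$ mistakes is

$$
\binom{K+s-1}{n}^{-1}\sum_{i=0}^{j}\binom{s+i-1}{i}\binom{K-i-1}{\alpha-1},
\qquad s=\left\lceil\frac{T-j}{d}\right\rceil . \tag{1}
$$

A single player attains (1) for all $T$, $\alpha$ and $j$. For an adaptive adversary and one lossless arm, (1) is simply $\binom{K+T-1}{j}\big/\binom{K+T-1}{T}$.

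Two results on expectations follow. If $T=rd$ and $d\ge n$, the minimax expected number of mistakes is exactly $nr/(r+\alpha)$. For $d=1$, we locate this number up to a square-root error, uniformly in $K$, $T$ and $\alpha$. In particular, with one lossless arm an adaptive adversary forces $K-\Theta(\sqrt K)$ mistakes in only $K-1$ rounds. The explicit bounds of [1] leave a factor of two open there.

For $d=1$, our player keeps a random priority for each arm, pulls the arm of smallest priority, and redraws only that priority. This selection rule is the extremal case of Barabási's queueing model [6, 7]. It is also a form of reservoir sampling [8], whose robustness to adaptive inputs is studied in [9]. Our main step is to prove that adaptivity is worthless against this player: for every monotone cost, a constant loss vector is the worst case. Slower adversaries are handled by the standard device of playing in blocks (see, e.g., [10]).

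Sec. 2 defines the game and an auxiliary *race game*. Sec. 3 solves the race game, and Sec. 4 derives (1) and its consequences. Sec. 5 shows that simultaneous optimality fails in two nearby models and compares our bounds with earlier ones. Sec. 6 lists what remains open.

## 2. Problem Setting

We write $[K]=\{1,\dots,K\}$, fix $1\le\alpha<K$, and put $n=K-\alpha$. In round $t$, the adversary sets $\boldsymbol\ell_t\in\{0,1\}^K$, and the player chooses $I_t\in[K]$ and observes $\ell_{t,I_t}$. The choice $I_t$ is a function of the player's private randomness and earlier observations. Let $M_t$ be the number of mistakes in the first $t$ rounds.

The adversary has *reaction time* $d\ge1$ if $\boldsymbol\ell_t$ is a function of its private randomness and $I_1,\dots,I_{t-d}$. It may know the player's algorithm. An arm is *clean* until the adversary first assigns it loss 1, and *polluted* from that moment on. At most $n$ arms may become polluted, whatever the player does. A polluted arm may receive loss 0 in later rounds. An arm is *dirty* once the player has made a mistake on it. A *static* adversary fixes $n$ arms and gives them loss 1 in every round.

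Suppressing $K$, $T$ and $\alpha$, we define

$$
P_d^*(j)=\sup_{\text{player}}\ \inf_{\text{adversary}}P\{M_T\le j\},
\qquad
L_d^*=\inf_{\text{player}}\ \sup_{\text{adversary}}\mathbb E M_T,
$$

where the adversary has reaction time $d$. Clearly $P_d^*(j)=1$ for $j\ge\min\{n,T\}$.

For $s\ge1$ and $0\le j<n$, the *race game* $R(s,j)$ is played with reaction time 1 until the player has either $s$ successes or $j+1$ mistakes. The player wins in the first case, that is, when $M_{s+j}\le j$.

Our bounds are expressed through a deck of cards. Shuffle $n$ *bad* cards with $\alpha+s-1$ *good* cards, and let $Y_s$ be the number of bad cards before the $s$th good card. Counting the arrangements on each side of that card gives

$$
W(s,j):=P\{Y_s\le j\}=\binom{K+s-1}{n}^{-1}\sum_{i=0}^{j}\binom{s+i-1}{i}\binom{K-i-1}{\alpha-1}.
$$

The deck can be shuffled by sorting independent uniform labels, and the $s$th smallest good label has the $\mathrm{Beta}(s,\alpha)$ law. Hence $Y_s$ is beta-binomial, with

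$$
\mathbb EY_s=\frac{ns}{s+\alpha},\qquad
\operatorname{Var}Y_s=\frac{ns\alpha(K+s)}{(s+\alpha)^2(s+\alpha+1)}. \tag{2}
$$

## 3. Winning Probability Bounds for the Race Game

We show that the value of $R(s,j)$ is $W(s,j)$, beginning with the player. Both algorithms below are stated for general $d$, but $d=1$ throughout this section. Ties between priorities have probability zero and are ignored.

> **Algorithm 1: Player Redraw$(K,d)$**
>
> **initialize:** Draw independent priorities $u_1,\dots,u_K$ uniformly from $(0,1)$.
>
> **repeat:**
> 1. Let $i$ be the non-dirty arm of smallest priority.
> 2. *Visit* arm $i$: pull it until it gives a mistake or $d$ successes.
> 3. If the visit had no mistake, replace $u_i$ by a new independent uniform number. Keep all other priorities.

We first describe what can be inferred about the priorities. Let $\mathcal F_t$ record the adversary's randomness, the arms pulled in rounds $1,\dots,t$, and the priority each had when it was pulled. Let $\theta_t$ be the largest of these priorities, with $\theta_0=0$. After round $t$, call arm $I_t$ *fresh* if that round was a success. Call every other non-dirty arm *old*. Initially all arms are old.

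**Lemma 1.** *Given $\mathcal F_t$, the current priorities of the non-dirty arms under Redraw$(K,1)$ are independent. The priority of an old arm is uniform on $(\theta_t,1)$, and that of the fresh arm, if there is one, is uniform on $(0,1)$.*

(Proof) This holds for $t=0$. Assume it for $t$, and note that $\boldsymbol\ell_{t+1}$ is determined by $\mathcal F_t$. Suppose that arm $i$ is pulled in round $t+1$ with priority $u$. The only new information about the other priorities is that each exceeds $u$, so they remain independent.

Each other old arm becomes uniform on $(\max\{\theta_t,u\},1)=(\theta_{t+1},1)$. If there was a fresh arm different from $i$, then $i$ was old and $u>\theta_t$. That arm therefore becomes uniform on $(u,1)=(\theta_{t+1},1)$ as well. Finally, arm $i$ either becomes dirty or receives a new uniform priority. □

**Theorem 1.** *Let $f:\{0,\dots,n\}^T\to\mathbb R$ be nondecreasing in each coordinate. Against Redraw$(K,1)$, a static adversary maximizes $\mathbb Ef(M_1,\dots,M_T)$ among all adversaries with reaction time 1.*

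(Proof) We construct a random forecast of the times of the mistakes. Its expected cost never increases, and it stays constant against a static adversary.

*A counting function.* For a sequence $\boldsymbol g=(g_1,g_2,\dots)$ and $x\in(0,1)$, let $C(\boldsymbol g,x)$ be the number of terms below $x$ that precede the $\alpha$th term that is at least $x$. Equivalently, for $s\ge1$,

$$
C(\boldsymbol g,x)\ge s\iff\text{at most $\alpha-1$ of $g_1,\dots,g_{\alpha+s-1}$ are at least $x$.} \tag{3}
$$

We use three consequences of (3).

- **P1.** $C(\boldsymbol g,x)$ is nondecreasing in $x$ and nonincreasing in each $g_i$.
- **P2.** If $g_1,\dots,g_\alpha\ge x$, then $C(\boldsymbol g,x)=0$.
- **P3.** Deleting one term of $\boldsymbol g$ lowers $C(\boldsymbol g,x)$ by at most one.

P3 holds because the first $\alpha+s-2$ terms after the deletion were among the first $\alpha+s-1$ terms before it.

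*The forecast.* Consider a moment at which there have been $\mu$ mistakes and $\sigma$ successes, and $c\ge\alpha$ arms are clean. For $i\le\mu$, let $Z_i$ be the number of successes before the $i$th mistake. An *auxiliary number* is a uniform number in $(0,1)$, independent of the game so far and of all other auxiliary numbers. Form two objects:

- The sequence $\boldsymbol g$ lists the current priorities of the clean arms in the order in which they were drawn, followed by infinitely many auxiliary numbers.
- The set $B$ consists of the priorities of the $K-\mu-c$ polluted non-dirty arms and $c-\alpha$ further auxiliary numbers. Thus $|B|=n-\mu$.

The *forecast* $\boldsymbol z=(z_1,\dots,z_n)$ is the nondecreasing arrangement of

$$
Z_1,\dots,Z_\mu\qquad\text{and}\qquad \sigma+C(\boldsymbol g,x)\quad(x\in B).
$$

It predicts the $i$th mistake in round $z_i+i$. Accordingly, its cost is

$$
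F(\boldsymbol z)=f(m_1,\dots,m_T),\qquad m_t=|\{i:z_i+i\le t\}|.
$$

The function $F$ is bounded and nonincreasing in each coordinate. After round $T$ we have $z_i=Z_i$ for $i\le\mu$, and $z_i+i>\sigma+\mu=T$ for $i>\mu$. The final forecast therefore has cost exactly $f(M_1,\dots,M_T)$.

Before the game all arms are clean, so the initial forecast is

$$
\boldsymbol z^0=\bigl(C(\boldsymbol g,b_{(1)}),\dots,C(\boldsymbol g,b_{(n)})\bigr). \tag{4}
$$

Here $\boldsymbol g$ is an i.i.d. uniform sequence, and $b_{(1)}<\dots<b_{(n)}$ are the order statistics of $n$ further independent uniform numbers. The law of $\boldsymbol z^0$ does not depend on the adversary.

Split round $t+1$ into the pollution of new arms, one at a time, followed by the pull. We check that neither kind of step increases $\mathbb EF(\boldsymbol z)$.

*Polluting an arm.* Condition on $\mathcal F_t$, which determines the arms to be polluted. By Lemma 1, all entries of $\boldsymbol g$ and $B$ are independent. If there are $h$ old clean arms, then $g_1,\dots,g_h$ are uniform on $(\theta_t,1)$, and all later terms are uniform on $(0,1)$.

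Polluting an arm removes its priority from $\boldsymbol g$ and puts it into $B$ in place of an auxiliary number. Such a number exists because $c>\alpha$ before the step. If the arm is fresh, the joint law of $(\boldsymbol g,B)$ does not change. If the arm is old, exactly two laws change:

- The term $g_h$ changes from uniform on $(\theta_t,1)$ to uniform on $(0,1)$.
- One entry of $B$ changes from uniform on $(0,1)$ to uniform on $(\theta_t,1)$.

We can couple the two situations so that $g_h$ does not increase, this entry of $B$ does not decrease, and all other entries agree. By P1, no coordinate of the forecast decreases.

*Pulling a clean arm.* The pull is a success, so $\sigma$ increases by one. The choice of the arm does not involve the auxiliary numbers. We may therefore use the first auxiliary term of $\boldsymbol g$ as the arm's new priority and retain the other auxiliary numbers. The new $\boldsymbol g$ is then the old one with the pulled priority deleted, and $B$ is unchanged. By P3, no coordinate of the forecast decreases.

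*Pulling a polluted arm.* Its priority $u\in B$ is below those of all clean arms, so $C(\boldsymbol g,u)=0$ by P2. Thus $u$ contributes the value $\sigma$ to the forecast. If the pull is a mistake, then $u$ leaves $B$ and $Z_{\mu+1}=\sigma$, so the forecast is unchanged. If it is a success, then $u$ is replaced by a number contributing at least $\sigma+1$, and the other contributions from $B$ increase by one.

Combining the steps gives

$$
\mathbb Ef(M_1,\dots,M_T)\le\mathbb EF(\boldsymbol z^0) \tag{5}
$$

for every adversary.

*Equality for a static adversary.* All pollution takes place while $\theta_0=0$, so it does not change the law of the forecast. From then on $c=\alpha$, and $B$ contains only actual priorities. Every pull of a polluted arm is a mistake and preserves the forecast. When a clean arm is pulled, its priority is among $g_1,\dots,g_\alpha$ and is below every $x\in B$. Deleting it lowers each $C(\boldsymbol g,x)$ by exactly one, which cancels the increase of $\sigma$. Hence (5) is an equality. □

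**Corollary 1.** *Redraw$(K,1)$ wins $R(s,j)$ with probability at least $W(s,j)$ against every adversary.*

(Proof) Apply (5) with $T=s+j$, taking $f$ to be the indicator of $M_T>j$. By (4), the winning probability is at least $P\{C(\boldsymbol g,b_{(j+1)})\ge s\}$. By (3), this event says that the $s$th smallest of $g_1,\dots,g_{\alpha+s-1}$ is below $b_{(j+1)}$. Regard these terms as the labels of the good cards, and the $b_{(i)}$ as the labels of the bad cards. The event is then $Y_s\le j$. □

**Remark 1.** Until its first mistake, Redraw$(K,1)$ has the same law as the player GradSticking$(T,K,1)$ of [1]. Before round $t\ge2$, the old arms hold the $K-1$ largest of the first $K+t-2$ priorities drawn. The rank of the newest priority is uniform and independent of the order of the earlier ones. The previous arm is thus repeated with probability $t/(K+t-1)$, and the other arms are equally likely by Lemma 1. The difference comes after a mistake, when the player of [1] restarts and Redraw keeps its priorities.

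We now turn to the adversary. Its strategy does not depend on the player's algorithm.

> **Algorithm 2: Adversary Deal$(K,\alpha,s,d)$**
>
> **initialize:** Shuffle $n$ bad and $\alpha+s-1$ good cards. Deal the first $K$ cards face down, one to each arm.
>
> **losses:** An arm has loss 1 exactly when its current card is bad.
>
> **replacements:** Call the player's successes numbered $1,\ d+1,\ \dots,\ (s-1)d+1$ *key successes*. If one of the first $s-1$ key successes occurs on arm $i$ in round $t$, replace the card of arm $i$ by the next card of the deck at the start of round $t+d$.

There are only $n$ bad cards, so at most $n$ arms become polluted. The analysis uses a folklore fact.

**Lemma 2.** *Suppose that all cards of a uniformly shuffled deck are inspected one by one. Each new position is chosen using only the types (good or bad) seen so far and independent randomness. Then the sequence of types seen is uniformly distributed over all arrangements.*

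(Proof) Fix the independent randomness. The sequence of types seen determines the inspected positions one after another, and hence the original arrangement. The map from arrangements to sequences seen is therefore an injection of a finite set into itself, and so a bijection. □

**Theorem 2.** *Against Deal$(K,\alpha,s,1)$, every player wins $R(s,j)$ with probability at most $W(s,j)$.*

(Proof) Say that a card is inspected the first time its arm is pulled while holding it. When the game ends, inspect the remaining cards in order of position. The player's observations determine which position of the deck lies on each arm, so Lemma 2 applies.

The first $s$ successes are scored on distinct good cards. A winning player has therefore inspected $s$ good cards and at most $j$ bad ones. In the order of inspection, at most $j$ bad cards precede the $s$th good card, and this event has probability $W(s,j)$. □

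## 4. Tail Bounds for the Noise-Free Bandit Game

We now allow any reaction time $d$. On the player's side, one visit acts as one round of the race game.

**Lemma 3.** *Let $0\le j<\min\{n,T\}$ and $sd\ge T-j$. Against every adversary with reaction time $d$, Redraw$(K,d)$ satisfies $P\{M_T\le j\}\ge W(s,j)$.*

(Proof) Extend the given adversary $A$ by zero loss vectors after round $T$. We define an adversary $A'$ for the race game whose rounds correspond to visits. For a visit beginning in round $t$, it uses the coordinatewise maximum of $\boldsymbol\ell_t,\dots,\boldsymbol\ell_{t+d-1}$.

These $d$ vectors depend only on the randomness of $A$ and on $I_1,\dots,I_{t-1}$. By simulating $A$, the adversary $A'$ can recover $t$ and these pulls from the arms of the earlier visits. Thus $A'$ has reaction time 1. It pollutes only arms that $A$ pollutes, so it is legal.

A visit ends in a mistake exactly when $A'$ gives the visited arm loss 1. The visits are therefore a play of Redraw$(K,1)$ against $A'$. By Corollary 1, with probability at least $W(s,j)$, the player completes $s$ successful visits before any $(j+1)$th mistake. Such a mistake is then preceded by at least $sd+j\ge T$ rounds. □

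On the adversary's side, the key successes play the role of the successes in the race game.

**Lemma 4.** *Deal$(K,\alpha,s,d)$ has reaction time $d$. If $0\le j<n$ and $(s-1)d<T-j$, then every player satisfies $P\{M_T\le j\}\le W(s,j)$ against it.*

(Proof) The deck and $I_1,\dots,I_t$ determine whether round $t$ is a key success. That success first affects the losses in round $t+d$, which proves the first claim.

Consecutive key successes are at least $d$ rounds apart. The card on which one is scored is therefore removed before the next is scored. Hence the key successes use distinct good cards.

If $M_T\le j$, there are at least $T-j\ge(s-1)d+1$ successes, so all $s$ key successes occur. The player has then inspected at least $s$ good cards and at most $j$ bad ones. Lemma 2 applies as in the proof of Theorem 2 and bounds the probability by $W(s,j)$. □

The choice $s=\lceil(T-j)/d\rceil$ satisfies the hypotheses of both lemmas. This proves our main result.

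**Theorem 3.** *For all $K$, $T$, $\alpha$, $d$ and $0\le j<\min\{n,T\}$,*

$$
P_d^*(j)=W\!\left(\left\lceil\frac{T-j}{d}\right\rceil,\ j\right).
$$

*The player Redraw$(K,d)$ guarantees this probability simultaneously for all $T$, $\alpha$ and $j$.*

In particular, at every confidence level, Redraw$(K,d)$ has the smallest mistake bound that any player can guarantee.

**Remark 2.** Let $d=1$. The event $Y_{T-j}\le j$ says that the first $T$ cards include at most $j$ bad ones. Thus $P_1^*(j)$ is the probability that independent uniformly random subsets of sizes $n$ and $T$, in a set of $n+T+\alpha-j-1$ points, share at most $j$ points. For fixed $\alpha$, the answer is unchanged when the number $n$ of pollutable arms and the number $T$ of rounds are exchanged.

**Remark 3.** Let $d=\alpha=1$, and put $v=\min\{n,T\}$ and $w=\max\{n,T\}$. Summing (1) gives $P_1^*(j)=\binom{n+T}{j}\big/\binom{n+T}{T}$, or equivalently

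$$
P_1^*(v-k)=\prod_{i=1}^k\frac{v-i+1}{w+i}\qquad(1\le k\le v). \tag{6}
$$

Let $v\to\infty$. If $v/w\to\rho<1$, then (6) tends to $\rho^k$, so the number of mistakes saved over the trivial bound $v$ is geometric. If $(w-v)/\sqrt v\to c$ and $k/\sqrt v\to y$, taking logarithms shows that (6) tends to $e^{-y^2-cy}$. The saving thus rises to order $\sqrt K$ in a window of width $\sqrt K$ around $T=K$.

The optimal deck generally depends on $j$. When it does not, one pair of strategies is optimal for every monotone cost.

**Corollary 2.** *Let $r=\lceil T/d\rceil$ and suppose that $T-(r-1)d\ge n$, as happens when $T=rd$ and $d\ge n$. For every nondecreasing function $\varphi$, the minimax value of $\mathbb E\varphi(M_T)$ is $\mathbb E\varphi(Y_r)$. In particular,*

$$
L_d^*=\frac{(K-\alpha)\,r}{r+\alpha}.
$$

(Proof) We have $\lceil(T-j)/d\rceil=r$ for all $0\le j<n$. By Lemma 3 and the bound $M_T\le n$, Redraw$(K,d)$ makes $M_T$ stochastically at most $Y_r$ against every adversary. By Lemma 4, Deal$(K,\alpha,r,d)$ makes $M_T$ stochastically at least $Y_r$ against every player. The last formula follows from (2). □

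The case $r=1$ is the oblivious value $n/(\alpha+1)$ of [1], and the case $n=d=1$ is their exact adaptive value $T/(T+K-1)$. With one lossless arm, passing from $r=1$ to $r=2$ already raises the value from $(K-1)/2$ to $2(K-1)/3$.

Finally, we locate the expected number of mistakes for $d=1$. Let $\lambda$ be the unique solution in $(0,\min\{n,T\})$ of

$$
(n-\lambda)(T-\lambda)=\alpha\lambda. \tag{7}
$$

We need two estimates for the deck, which are proved in Appendix A.

**Proposition 1.** *(a) For every integer $m$ with $\lambda<m\le\min\{n,T\}$,*

$$
P\{Y_{T-m+1}\ge m\}\le\frac{3\lambda}{3\lambda+(m-\lambda)^2}.
$$

*(b) For every integer $0\le j<\lambda$, we have $\mathbb E\min\{Y_{T-j},j\}\ge j-j/(\lambda-j)$.*

**Theorem 4.** *For all $K$, $T$ and $\alpha$,*

$$
\lambda-3\sqrt\lambda\ \le\ L_1^*\ \le\ \lambda+3\sqrt\lambda,
$$

*and Redraw$(K,1)$ guarantees the upper bound.*

(Proof) Redraw$(K,1)$ always has $M_T\le\min\{n,T\}$. By Theorem 3 and Proposition 1(a), it satisfies $P\{M_T>\lambda+x\}\le3\lambda/(3\lambda+x^2)$ for all $x>0$. Integrating over $x$ gives

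$$
\mathbb EM_T\le\lambda+\tfrac\pi2\sqrt{3\lambda}\le\lambda+3\sqrt\lambda .
$$

The lower bound is trivial for $\lambda<1$. Otherwise put $j=\lfloor\lambda-\sqrt\lambda\rfloor$ and use Deal$(K,\alpha,T-j,1)$. Lemma 4 gives $P\{M_T\le i\}\le W(T-j,i)$ for every $i<j$. Summing the complementary probabilities and using Proposition 1(b), we get

$$
\mathbb EM_T\ge\mathbb E\min\{Y_{T-j},j\}\ge(\lambda-\sqrt\lambda-1)-\sqrt\lambda\ge\lambda-3\sqrt\lambda. \qquad\square
$$

**Remark 4.** Let $\alpha=1$ and $T=n$. Then (7) gives $\lambda\ge n-\sqrt n$, so $L_1^*\ge n-4\sqrt n$. In the other direction, Theorem 3 gives

$$
L_1^*\le n-\binom{2n}{n}^{-1}\sum_{j<n}\binom{2n}{j}
= n-\frac12\left(\frac{4^n}{\binom{2n}{n}}-1\right)
= n-(1+o(1))\frac{\sqrt{\pi n}}{2}.
$$

Hence $L_1^*=K-\Theta(\sqrt K)$ when $T=K-1$.

## 5. Comparison with variations on the model

Theorem 3 concerns tail probabilities and a known reaction time. Two small examples show that both restrictions are needed for exact simultaneous optimality. In each example $T=2$, and $p$ denotes the probability that the player repeats its first arm when $\boldsymbol\ell_1$ is the zero vector.

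### 5.1. Expected-Mistake Criterion

Sec. 6 of [1] asks whether knowing $\alpha$ can reduce the expected number of mistakes. By Theorem 3, this knowledge cannot improve any tail probability. By Theorem 4, it cannot improve the expectation to first order as $\lambda\to\infty$. It can nevertheless improve the exact expectation.

**Proposition 2.** *For $K=3$, $T=2$ and $d=1$, no player attains $L_1^*$ for both $\alpha=1$ and $\alpha=2$.*

(Proof) For $\alpha=2$, Corollary 2 gives $L_1^*=1/2$. An adversary that waits one round and then pollutes $I_1$ forces $p$ expected mistakes. An optimal player therefore has $p\le1/2$.

For $\alpha=1$, a static adversary with a uniformly random lossless arm forces at least

$$
\tfrac23\cdot\tfrac32+\tfrac13(1-p)\ge\tfrac76
$$

expected mistakes from that player.

Now consider the player that starts uniformly and repeats a successful arm with probability $3/4$. In all other cases it chooses uniformly between the other two arms. If zero, one or two arms have loss 1 in the first round, its expected number of mistakes is at most

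$$
\tfrac78,\qquad \tfrac13\cdot\tfrac32+\tfrac23\cdot\tfrac78=\tfrac{13}{12},\qquad \tfrac23\cdot\tfrac32+\tfrac13\cdot\tfrac14=\tfrac{13}{12},
$$

respectively. So $L_1^*\le13/12<7/6$ for $\alpha=1$. □

For $\alpha=1$ in this example, $P_1^*(0)=1/6$ and $P_1^*(1)=2/3$. An adversary that was optimal for both thresholds against all players would force $5/6+1/3=7/6$ expected mistakes, which is impossible. So the adversary, unlike the player, must in general choose its threshold.

### 5.2. Unknown Reaction Time

Take $K=T=2$, $\alpha=1$ and $j=0$. Against a uniformly random static adversary, the no-mistake probability is $p/2$. Attaining $P_2^*(0)=1/2$ therefore requires $p=1$. Against the adversary that waits and then pollutes $I_1$, the no-mistake probability is $1-p$. Attaining $P_1^*(0)=1/3$ therefore requires $p\le2/3$. No player is optimal for both reaction times.

### 5.3. Comparison

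For $d=1$ and $j=0$, formula (1) equals $\prod_{h=\alpha}^{K-1}h/(T+h)$. This is the lower bound in Lemma 2 of [1], which is therefore optimal for every $\alpha$.

For $0\le j<n$, fixed $K$ and $T\to\infty$, the last term of (1) dominates, and

$$
P_1^*(j)\sim\binom nj\frac{(K-j-1)!}{(\alpha-1)!}\,T^{-(n-j)}.
$$

The guarantee in Remark 3 of [1] is asymptotic to the same expression without the factor $\binom nj$. The improvement is exponential in $n$ when $j$ is near $n/2$. Table 1 lists some cases with one lossless arm.

**Table 1:** Bounds for $\alpha=1$.

| Quantity | Bound in [1] | This paper |
|---|---|---|
| $P_1^*(0)$ | at least $1/\binom{K+T-1}{T}$ | exactly $1/\binom{K+T-1}{T}$ |
| $P_1^*(K-2)$ for $T\ge K-1$ | at least $(1+o(1))/T$ as $T\to\infty$ | exactly $(K-1)/(T+1)$ |
| $L_1^*$ for $T=K-1$ | between $(K-1)/2$ and $K-\Theta(1)$ | $K-\Theta(\sqrt K)$ |
| $L_d^*$ for $T=rd$, $d\ge K-1$ | $(K-1)/2$ for $r=1$ | exactly $(K-1)r/(r+1)$ |

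### 5.4. Confidence Levels in the Noisy Problem

With arbitrary losses in $[0,1]$, a player tuned to $\delta$ can guarantee regret $O(\sqrt{KT\log(K/\delta)})$ with probability $1-\delta$ [3]. Gerchinovitz and Lattimore [4, Corollary 3] prove that, for $0<\gamma<1$, no strategy guarantees $O(\sqrt{KT}\log^\gamma(1/\delta))$ for all $K$, $T$ and $\delta$ at once. Likewise, in stochastic bandits no algorithm is nearly minimax optimal for all numbers of optimal arms; see Ji et al. [11] and the references there. By Theorem 3, tail bounds in the noise-free game pay nothing for ignorance of either the confidence level or the number of lossless arms.

## 6. Concluding Remarks

We have determined every minimax tail probability of the noise-free bandit game, for every reaction time. The optimal player redraws only the priority it has just used, and the optimal adversary replaces only cards that the player has used.

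Our results on expectations are exact only under the condition of Corollary 2. In particular, we have not determined the constant in the $\Theta(\sqrt K)$ term of Remark 4. Sec. 5.2 rules out exact optimality when $d$ is unknown, but we do not know how closely one player can approach $P_d^*(j)$ for all $d$. We also do not know whether a simultaneously optimal player exists when the best arm may suffer a fixed positive number of losses.

## References

[1] A. Nakamura, D. P. Helmbold, M. K. Warmuth, Mistake bounds on the noise-free multi-armed bandit game, Information and Computation 269 (2019) 104453.

[2] Y. Filmus, S. Hanneke, I. Mehalel, S. Moran, Bandit-feedback online multiclass classification: variants and tradeoffs, in: NeurIPS, 2024. arXiv:2402.07453.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire, The nonstochastic multiarmed bandit problem, SIAM J. Comput. 32 (1) (2002) 48–77.

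[4] S. Gerchinovitz, T. Lattimore, Refined lower bounds for adversarial bandits, in: NIPS, 2016. arXiv:1605.07416.

[5] T. Ma, K. A. Verchand, R. J. Samworth, High-probability minimax lower bounds, 2024. arXiv:2406.13447.

[6] A.-L. Barabási, The origin of bursts and heavy tails in human dynamics, Nature 435 (2005) 207–211.

[7] A. Gabrielli, G. Caldarelli, Critical transient in the Barabási model of human dynamics, 2007. arXiv:physics/0702110.

[8] J. S. Vitter, Random sampling with a reservoir, ACM Trans. Math. Software 11 (1) (1985) 37–57.

[9] O. Ben-Eliezer, E. Yogev, The adversarial robustness of sampling, in: PODS, 2020. arXiv:1906.11327.

[10] R. Arora, O. Dekel, A. Tewari, Online bandit learning against an adaptive adversary: from regret to policy regret, in: ICML, 2012. arXiv:1206.6400.

[11] K. Ji, Q. Di, Q. Zhao, H. Zhao, Q. Gu, Bandits with multiple optimal arms: minimax regret and non-adaptivity, 2026. arXiv:2609.38659.

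## Appendix A. Proof of Proposition 1

Put $\lambda'=K+T-\lambda$. Equation (7) gives the factorization

$$
x^2-(K+T)x+nT=(\lambda-x)(\lambda'-x). \tag{A.1}
$$

In particular, $nT=\lambda\lambda'\le\lambda(K+T)$.

(Proof of (a)) The deck defining $Y_{T-m+1}$ has $N=K+T-m$ cards. Let $H$ count the bad cards among the first $T$. Then $Y_{T-m+1}\ge m$ if and only if $H\ge m$. The variable $H$ is hypergeometric with mean $nT/N$. Using (A.1),

$$
m-\mathbb EH=\frac{(m-\lambda)(\lambda'-m)}{N},\qquad
\operatorname{Var}H=\frac{nT(N-n)(N-T)}{N^2(N-1)}.
$$

We have $\lambda'-m=N-\lambda$, which exceeds both $N-n$ and $N-T$. Hence $m>\mathbb EH$. Also $m\le(n+T)/2\le(K+T-1)/2$, so

$$
N-1\ge\frac{K+T-1}{2}\ge\frac{K+T}{3},
$$

where we used $K+T\ge3$. Consequently,

$$
\frac{\operatorname{Var}H}{(m-\mathbb EH)^2}\le\frac{nT}{(N-1)(m-\lambda)^2}\le\frac{3\lambda}{(m-\lambda)^2}.
$$

The claim follows from Cantelli's inequality, $P\{H-\mathbb EH\ge a\}\le\operatorname{Var}H/(\operatorname{Var}H+a^2)$ for $a>0$. □

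(Proof of (b)) Put $s=T-j$, $\nu=\mathbb EY_s$ and $D=\lambda'-j$. By (2) and (A.1),

$$
\nu-j=\frac{(\lambda-j)D}{s+\alpha}>0.
$$

For $0\le y\le j$, we have $(j-y)/(\nu-y)\le j/\nu$ and $\nu-y\ge\nu-j$. Therefore, for all $y\ge0$,

$$
\max\{j-y,0\}\le\frac{j\,(\nu-y)^2}{\nu(\nu-j)}.
$$

Take expectations at $y=Y_s$, and use (2) and $K+s=D+\lambda$. This gives

$$
\mathbb E\max\{j-Y_s,0\}\le\frac{j}{\lambda-j}\cdot\frac{\alpha(D+\lambda)}{(s+\alpha+1)D}.
$$

Since $D\ge n-\lambda$ and $s\ge T-\lambda$, equation (7) gives $\alpha\lambda\le Ds$. The last fraction is thus at most 1. The claim follows from $\min\{Y_s,j\}=j-\max\{j-Y_s,0\}$. □
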